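# Invisible Grayscale Images and the Range of the Euler-Radon Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler-Radon transform (ERT) records the Euler integrals of a grayscale image over all half-spaces. We ask whether an image can be invisible, meaning that its ERT vanishes identically. Among continuous, nonnegative, compactly supported definable images on $\mathbb R^d$, nonzero invisible images exist if and only if $d\ge3$. In these dimensions, every piecewise linear image becomes invisible when it is surrounded by a suitable nonnegative frame of arbitrarily small height and slope. More generally, every function of the half-space that is locally a difference of definable convex functions, and meets the necessary support and parity conditions, is the ERT of such a frame. In the plane, the ERT of a continuous nonnegative image determines the convex hull of its support, yet faint frames can give any finitely many piecewise linear images the same ERT.

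**Keywords:** cloaking; Euler calculus; o-minimal structures; range theorem.

**Abbreviations:** DC, difference of convex; ECT, Euler characteristic transform; ERT, Euler-Radon transform; MEC, marginal Euler curve; PL, continuous piecewise linear; SERT, smooth ERT.

## 1. Introduction

Summaries built from Euler characteristics are used to compare anatomical shapes and tumor scans (Turner et al., 2014; Crawford et al., 2020). Their main justification is that they lose nothing. By the inversion formula of Schapira (1995), the Euler characteristic transform (ECT) determines every compact definable set (Ghrist et al., 2018; Curry et al., 2022).

Several extensions to grayscale images have been proposed. Kirveslahti and Mukherjee (2023) keep the intensity threshold as an extra variable and obtain injective lifted transforms. Integrating out the threshold gives their marginal Euler curve (MEC). Meng et al. (2023) define the Euler-Radon transform (ERT) through the real-valued Euler integral of Baryshnikov and Ghrist (2010), and base two-sample tests on it and on its smoothed version, the SERT. They invert the ERT on images with finitely many gray levels and leave general invertibility open. Ji and Meng (2023) show that the SERT determines the ERT. Ji (2023) finds the kernel of the ECT on integer-valued functions without compact support, which consists of the constants.

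We ask whether a nonblank image can have the ERT of the blank image and, more generally, which functions are ERTs. The ERT is nonlinear, so this is not the question of injectivity: two images with equal transforms do not yield an invisible one. Our contributions are the following.

1. **A range theorem.** For $d\ge3$, a definable DC function with the necessary support and parity properties is the ERT of an arbitrarily faint nonnegative image in any thin outer shell (Theorem 3.1). There is no analog of the moment conditions for the classical Radon transform (Helgason, 1965).
2. **Cloaking.** For $d\ge3$, a faint frame can erase the ERT of any PL image, or replace it with that of any other PL image, without touching the picture. Invisible images are therefore uniformly dense (Corollary 3.1). In odd dimensions $d\ge3$, the MEC can be erased as well.
3. **The dimension threshold.** In the plane, continuous nonnegative images obey a support theorem, so no nonzero one is invisible (Theorem 4.1). Still, for every $d\ge2$, faint frames can give any finitely many PL images a common transform (Theorem 4.2). In particular, the invertibility problem has a negative answer for $d\ge2$.

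Baryshnikov and Ghrist (2010) already observed that small perturbations can change a single Euler integral greatly. The difficulty here is to obtain an exact identity on all half-spaces at once, with a tame image. We borrow inclusion-exclusion over convex sets (Groemer, 1978), quasi-convex duality (Penot and Volle, 1990), and the calculus of DC functions (Hartman, 1959). The use of fine corrugations is inspired by Nash (1954), although our construction is finite. The word "cloaking" comes from the literature following Greenleaf et al. (2003).

Section 2 fixes notation. Section 3 treats $d\ge3$, Section 4 treats the plane, and Section 5 discusses statistical consequences and open cases. All proofs are in Appendix A.

## 2. Euler-Radon Transform of Continuous Images

Fix an o-minimal structure containing the semialgebraic sets, and let $\chi$ be its Euler characteristic (van den Dries, 1998). An **image** is a continuous, compactly supported, definable function $\mathbb R^d\to\mathbb R$. Let $B_R$ be the open ball of radius $R$ about the origin. We identify $(\nu,t)\in\mathcal H:=\mathbb S^{d-1}\times\mathbb R$ with the half-space $\{z:z\cdot\nu\le t\}$, and put $\mathcal H_r:=\{|t|\le r\}$. Meng et al. (2023) use the same parameters with $t$ shifted.

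**The three transforms.** Following Baryshnikov and Ghrist (2010, Proposition 2 and Lemma 4), the floor transform is
$$M(g)(H):=\lfloor\operatorname{ERT}\rfloor(g)(H)=\int_0^\infty\big[\chi(H\cap\{g\ge s\})-\chi(H\cap\{g<-s\})\big]\,ds. \tag{2.1}$$
The ceiling transform is $\lceil\operatorname{ERT}\rceil(g)=-M(-g)$, and the ERT is the average of the two. For $g\ge0$, $M(g)$ is the MEC. The map $M$ is positively homogeneous, and $M(g\circ T^{-1})(TH)=M(g)(H)$ for affine bijections $T$.

If a function $\Phi$ on $\mathcal H$ vanishes for $t\ll0$ and equals a constant $e(\Phi)$ for $t\gg0$, define
$$J\Phi(\nu,t):=(-1)^d\,[\,e(\Phi)-\Phi(-\nu,-t)\,].$$
Then $J$ is a linear involution that commutes with affine maps. We abbreviate $e(M(g))$ to $e(g)$, and write $\epsilon_I:=(-1)^{|I|+1}$ for a nonempty finite set $I$.

**Lemma 2.1.**

(i) *For images $g$ and $\tilde g$,*
$$M(\tilde g)(H)-M(g)(H)=\int_{\mathbb R}\int_H(\mathbf 1_{\tilde g\ge s}-\mathbf 1_{g\ge s})\,d\chi\,ds.$$
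*In particular, $M(g+u)=M(g)+M(u)$ if $g$ is constant on $\{u\ne0\}$.*

(ii) *If the images $q_i\ge0$ have convex superlevel sets, then $M(q_i)(H)=\max_Hq_i$ and $M(\max_iq_i)=\sum_I\epsilon_IM(\min_{i\in I}q_i)$.*

(iii) *$\lceil\operatorname{ERT}\rceil(g)=JM(g)$. Hence $M(-g)=-JM(g)$ and $\operatorname{ERT}(g)=\frac12(M(g)+JM(g))$.*

Every ERT therefore satisfies the **parity condition** $J\Phi=\Phi$.

**DC functions of half-spaces.** Put $k:=d-1$. Affine coordinates $z=(x,y)\in\mathbb R^k\times\mathbb R$ give a chart on $\mathcal H$ through
$$H_{a,b}:=\{y\le b+a\cdot x\}.$$
A definable function on $\mathcal H$ is **DC** if locally, in such charts, it is a difference $\Phi^+-\Phi^-$ of definable convex functions. It is **semiconvex** if $\Phi^-$ can be taken to be $K(|a|^2+b^2)$. A family of either kind is **bounded** if, near each point, these two parts can be chosen uniformly bounded on a common neighborhood. Let $\mathcal X_R$ be the space of DC functions that, for some $R'<R$, vanish for $t\le-R'$ and are constant for $t\ge R'$.

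We use the composition rule of Hartman (1959) in a form that visibly preserves definability and boundedness. If $G$ is semiconvex and the $\Phi_i$ are DC, then locally
$$G(\Phi_1,\dots,\Phi_m)+C\sum_i(\Phi_i^++\Phi_i^-)+C(|a|^2+b^2)$$
is convex for large $C$, because a convex function touches it from below at every point. Thus compositions of DC maps are DC. By the same argument, semiconvexity survives $C^2$ coordinate changes and multiplication by nonnegative $C^2$ functions.

All cutoffs and partitions of unity below are semialgebraic and $C^2$. They allow us to write the members of a bounded DC family supported in a compact set $S$ as $\phi-\psi$, where $\phi$ and $\psi$ run through a bounded semiconvex family supported in any given neighborhood of $S$.

**Lemma 2.2.** *Let $d\ge2$.*

(i) *If $f$ is a PL image, then $M(f)$ is DC. If $f\ge0$, so is $M(f^2)$.*

(ii) *Given $c\in\mathbb R$ and $\varepsilon>0$, every nonempty open set supports a PL image $h$ with $e(h)=c$, $0\le h\le\varepsilon$ and $\operatorname{Lip}(h)\le\varepsilon$.*

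## 3. Invisible Images in Dimension at Least Three

### 3.1 Range Theorem and Cloaking

**Theorem 3.1.** *Let $d\ge3$, $0\le R_0<R$, $\varepsilon>0$ and $\Phi\in\mathcal X_R$. There is an image $u$ supported in $\{R_0<|z|<R\}$ such that*
$$0\le u\le\varepsilon,\qquad \operatorname{Lip}(u)\le\varepsilon,\qquad \operatorname{ERT}(u)=\tfrac12(\Phi+J\Phi).$$
*If $d$ is odd, $u$ can be chosen so that moreover $\lfloor\operatorname{ERT}\rfloor(u)=\Phi$.*

Within $\mathcal X_R$, parity is thus the only obstruction to being an ERT. For odd $d\ge3$, there is no obstruction at all to being an MEC.

**Corollary 3.1.** *Let $d\ge3$, and let $\Phi\in\mathcal X_R$ satisfy $J\Phi=\Phi$. For example, $\Phi$ may be zero or the ERT of a PL image supported in $B_R$.*

(i) *Let $f$ be an image supported in $B_{R_0}$, $R_0<R$, such that $M(f)$ is DC; any PL image qualifies. For every $\varepsilon>0$, there is a frame $u$ with the support and bounds of Theorem 3.1 such that $\operatorname{ERT}(f+u)=\Phi$. If $d$ is odd, we can also arrange $M(f+u)=\Phi$.*

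(ii) *Every continuous function $B_R\to[0,1]$ with compact support is a uniform limit of Lipschitz images $B_R\to[0,1]$ whose ERT is exactly $\Phi$.*

### 3.2 Outline

Reshaping a strictly convex piece of the level sets adds a prescribed small semiconvex function to $M$. However, the image that carries this piece has a transform of its own, which must also be canceled. We have to make this process stop.

Two constructions do so. The first is a corrugated image with $n^{d-1}$ convex tips, each able to add a function of size $1/n$, whose own transform stays bounded. The second is a needle whose transform cancels exactly on the half-spaces that cut off its point. Needles move all errors to the hyperplanes near the origin, where the corrugated image removes them. Both constructions require $d\ge3$.

### 3.3 Building Blocks

Write $\Phi\equiv\Psi$ to mean $\Phi=\Psi$ when $d$ is odd, and $\Phi+J\Phi=\Psi+J\Psi$ when $d$ is even. Theorem 3.1 asks for $M(u)\equiv\Phi$.

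**Definition 3.1.** An image $g$ **absorbs** a family $\mathcal B$ if there are uniformly Lipschitz images $g_\Phi$, $\Phi\in\mathcal B$, supported in $\operatorname{supp}g$, with $M(g_\Phi)\equiv M(g)+\Phi$. The absorption is **positive** if $g_\Phi\ge0$ and $M(g_\Phi)=M(g)+\Phi$.

Let $S\subset\mathcal H$ be compact. A sequence $(g_n)$ is a **receiver over $S$** if each bounded DC family supported in $S$ is absorbed by $g_n$ for all large $n$. It is a **positive receiver** if each bounded semiconvex family supported in $S$ is positively absorbed by $g_n$ for all large $n$.

The first lemma is the basic local modification.

**Lemma 3.1.** *Let $q\ge0$ be an image with convex superlevel sets, and let $N$ be the product of a closed ball and a closed interval in a chart $(a,b)$. Suppose that, near $N$, the function $F=M(q)$ is $C^2$ with $F>0$, $\partial_bF>0$ and $\nabla^2F\ge\kappa\,\mathrm{Id}$, where $\kappa>0$. Define the contact set*
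$$Z:=\{(x,\,b+a\cdot x):\ (a,b)\in N,\ x=\nabla_aF(a,b)/\partial_bF(a,b)\}.$$
*Then $q>0$ on $Z$. Let $g$ be a Lipschitz image equal to $q$ on $Z$. Let $\phi$ be definable and supported in $\operatorname{int}N$, with $\phi+\frac\kappa2(|a|^2+b^2)$ convex. Then some image $\tilde g$, equal to $g$ off $Z$ and positive on $Z$, satisfies $M(\tilde g)=M(g)+\phi$. Its Lipschitz constant is bounded independently of $\phi$.*

The next lemma distributes a task among many small copies of one model. Call $(S,U)$ **admissible** if $S\subset\mathcal H$ is compact, $U\subset\mathbb R^d$ is open, and $\partial H$ meets $U$ for every $H\in S$. When $d=2$, we also require $S=\mathcal H_{R'}$ and $U=\{R'<|z|<R\}$ for some $R'<R$.

**Lemma 3.2.** *Let $d\ge2$, let $(S,U)$ be admissible, let $Q\subset\mathbb R^d$ be compact, and let $W$ be a compact neighborhood of some half-space. For all small $r>0$, there are finitely many affine bijections $T_\alpha$ and cutoffs $\theta_\alpha\ge0$ such that:*

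(i) *the sets $T_\alpha Q$ are disjoint subsets of $U$, and $\operatorname{Lip}(T_\alpha^{-1})=O(1/r)$;*

(ii) *$\sum_\alpha\theta_\alpha=1$ on $S$;*

(iii) *if $\mathcal B$ is a bounded DC (respectively, semiconvex) family supported in $S$, then the functions $r^{1-d}(\theta_\alpha\Phi)\circ T_\alpha$, over all $r$, $\alpha$ and $\Phi\in\mathcal B$, form a bounded family of the same kind supported in $W$.*

The last two lemmas provide the receivers.

**Lemma 3.3.** *Let $d\ge3$ and let $(S,U)$ be admissible.*

(i) *There is an image $v$ supported in $U$ such that $M(v)$ is $C^2$ and $(nv)$ is a receiver over $S$.*

(ii) *There is a receiver $(w_n)$ over $S$, supported in a fixed compact subset of $U$, such that $\{M(w_n)\}$ is a bounded DC family and $e(w_n)$ is independent of $n$.*

**Lemma 3.4.** *Let $d\ge3$ and $\ell\ge1$. Let $\Sigma$ be the union of the $2d$ segments $\{\pm sw:\frac18\le s\le\ell\sqrt d+1\}$, where $w$ runs through an orthonormal basis. Every neighborhood of $\Sigma$ supports a Lipschitz image $p\ge0$ such that:*

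(i) *$M(p)$ is DC, vanishes for $t\le-\frac12$, and equals $e(p)$ for $t\ge\frac12$;*

(ii) *$(np)$ is a positive receiver over $\{-\ell\le t\le-\frac12\}$.*

## 4. Planar Images

In the plane, the first line that enters a nonnegative image always detects it.

**Theorem 4.1.** *Let $g\ge0$ be a nonzero image on $\mathbb R^2$. Fix $\nu$ and put $t_0:=\min_{z\in\operatorname{supp}g}z\cdot\nu$. Then $\operatorname{ERT}(g)(\nu,t)=0$ for $t\le t_0$. For all $t>t_0$ sufficiently close to $t_0$,*
$$\operatorname{ERT}(g)(\nu,t)=\tfrac14\operatorname{TV}\big(g|_{\{z\cdot\nu=t\}}\big)>0,$$
*where $\operatorname{TV}$ denotes total variation. Hence the ERT determines the convex hull of $\operatorname{supp}g$.*

For $d=1$, Lemma 2.1(iii) gives $\operatorname{ERT}(g)(1,t)=g(t)/2$. Together with Corollary 3.1, this answers our opening question.

**Corollary 4.1.** *A nonzero continuous nonnegative image with vanishing ERT exists on $\mathbb R^d$ if and only if $d\ge3$.*

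Although planar images of this kind cannot be hidden, they can be confused with one another.

**Theorem 4.2.** *Let $d\ge2$, $R_0<R$ and $\varepsilon>0$. Let $f_1,\dots,f_m$ be PL images supported in $B_{R_0}$. There are Lipschitz images $u_i$ supported in $\{R_0<|z|<R\}$, with $0\le u_i\le\varepsilon$, such that the images $f_i+u_i$ all have the same floor transform, the same ceiling transform and the same ERT.*

## 5. Discussion

Consider two finite samples of PL images, however different they look. By Theorem 4.2, arbitrarily faint frames make all their ERTs, and hence all their SERTs, equal. Every two-sample test based on these summaries then receives identical data from the two groups. For $d\ge3$, Corollary 3.1 makes these data those of blank images.

The frames depend on the image and oscillate finely. They do not conflict with the inversion theorem of Meng et al. (2023) for finitely many gray levels, and the injective lifted transforms detect them. They show that, for continuous images, what the ERT reveals depends on prior limits on the complexity of the image.

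Three questions are not settled here.

1. Is there a nonzero invisible planar image that takes both signs?
2. Can the floor transform be prescribed in even dimensions $d\ge4$? Our proof prescribes only the ERT there.
3. Exactly which images can be cloaked? We have verified the hypothesis of Corollary 3.1(i) for PL images, but have not characterized the images that satisfy it.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

The formula in (i) is Eq. (2.1), since $\mathbf 1_{g<s}=1-\mathbf 1_{g\ge s}$. If $g=c$ on $\{u\ne0\}$, then
$$\mathbf 1_{g+u\ge s}-\mathbf 1_{g\ge s}=\mathbf 1_{u\ge s-c}-\mathbf 1_{0\ge s-c},$$
which gives additivity. Part (ii) follows from inclusion-exclusion, because a nonempty compact convex set has $\chi=1$.

For (iii), let $L_X$ and $U_X$ be the floor and ceiling integrals of $g$ over $X$. For a continuous definable function with compact support on $\mathbb R^m$, the ceiling integral is $(-1)^m$ times the floor integral (Baryshnikov and Ghrist, 2010, Eq. [18]). Apply this on $\partial H$, and to the even reflection of $g|_H$ across $\partial H$:
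$$U_{\partial H}=(-1)^{d-1}L_{\partial H},\qquad 2U_H-U_{\partial H}=(-1)^d(2L_H-L_{\partial H}).$$
Therefore
$$U_H=(-1)^d(L_H-L_{\partial H}). \tag{A.1}$$
Finally, $L_H-L_{\partial H}=L_{\operatorname{int}H}=e(g)-M(g)(-\nu,-t)$. ∎

### A.2 Proof of Lemma 2.2

Let $K_0$ and $K_1\subset\operatorname{int}K_0$ be nonempty compact convex definable sets, and put $m_j(\nu):=\min_{K_j}z\cdot\nu$. Let $[\,\cdot\,]_0^1$ denote clipping to $[0,1]$. The Lipschitz image
$$q_{K_0,K_1}(z):=\Big[\min_\nu\frac{z\cdot\nu-m_0(\nu)}{m_1(\nu)-m_0(\nu)}\Big]_0^1$$
has superlevel sets $(1-s)K_0+sK_1$ for $0<s\le1$. Hence
$$M(q_{K_0,K_1})(\nu,t)=\Big[\frac{t-m_0(\nu)}{m_1(\nu)-m_0(\nu)}\Big]_0^1. \tag{A.2}$$
This is DC, since the $m_j$ are concave and $m_1>m_0$.

(i) Let $q$ be a concave PL function that tends to $-\infty$ at infinity and has a positive maximum. Let $s_1<\dots<s_l$ be the positive heights of the vertices of its hypograph. Put $s_0=0$ and $K_j=\{q\ge s_j\}$. The slab of the hypograph between two consecutive heights is the convex hull of its two horizontal faces. Thus $M(q_+)=\sum_j(s_j-s_{j-1})M(q_{K_{j-1},K_j})$ is DC, and so is $M(q_+^2)=M(q_+)^2$.

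For a PL image $f$, a large $L$, and each simplex $\sigma$ of a triangulation of its support on which $f$ is affine, put
$$q_\sigma(z):=\max_{w\in\sigma}\,(f(w)-L|z-w|_1).$$
These functions are concave and PL, and $f_+=\max_\sigma(q_\sigma)_+$. Lemma 2.1(ii) shows that $M(f_+)$ and $M(f_+^2)$ are DC. Now use $M(f)=M(f_+)-JM(f_-)$.

(ii) Let $\Gamma$ be a point, or the boundary of a square together with one diagonal. For large $L$, Lemma 2.1(ii), applied to the edges in the second case, shows that $(1-L\operatorname{dist}_1(\cdot,\Gamma))_+$ has $e=\chi(\Gamma)=\pm1$. Take on the order of $r^{-d}$ disjoint copies of diameter $O(r)$ and suitable height $O(r^d)$, and let $r$ be small. ∎

### A.3 Proof of Lemma 3.1

Let $(a,b)\in N$. Since $\partial_bF>0$, the maximum of $q$ on $H_{a,b}$ is attained at a boundary point $(x,b+a\cdot x)$. The function $a'\mapsto F(a',b+(a-a')\cdot x)$ has a minimum at $a'=a$, so $x=\nabla_aF/\partial_bF$. Thus $q=F(a,b)>0$ at the contact point of $(a,b)$.

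**Extension.** Let $F_0$ be the maximum of the tangent affine functions of $F$ at the points of $N$. It is convex, Lipschitz and definable on the whole chart, and it equals $F$ on $N$. Its slope in $b$ is at least $c:=\min_N\partial_bF>0$.

The function $F_1:=F_0+\phi$ is locally convex, hence convex. It agrees with $F_0$ outside a compact set. So it has the same Lipschitz constant, and its slope in $b$ is also at least $c$.

Choose a closed ball $A$ whose interior contains the projection of $N$, and put
$$G_j(x,y):=\min_{a\in A}F_j(a,\,y-a\cdot x),\qquad j=0,1.$$
These functions are definable and Lipschitz, with constants independent of $\phi$.

**Euler characteristics.** Fix $s\in\mathbb R$. The equation $F_j(a,\beta_j(a))=s$ defines a concave function $\beta_j$, and
$$C_j:=\{G_j\ge s\}=\{(x,y):\ y-a\cdot x\ge\beta_j(a)\text{ for all }a\in A\}.$$
This closed convex set contains no line, and its recession cone is $\{y\ge\max_Aa\cdot x\}$.

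If $a\in\operatorname{int}A$, then $C_j\cap H_{a,b}$ is compact. Taking $-x$ to be a supergradient of $\beta_j$ at $a$ shows that it is nonempty exactly when $b\ge\beta_j(a)$, that is, when $F_j(a,b)\ge s$.

For every other half-space $H$, the set $C_j\cap H$ is empty or has a recession direction. In the latter case it is fibered by closed half-lines, so $\chi(C_j\cap H)=0$. Consequently, for all $H$,
$$\int_{\mathbb R}\big[\chi(H\cap\{G_1\ge s\})-\chi(H\cap\{G_0\ge s\})\big]\,ds=\phi(H). \tag{A.3}$$

**Locality.** At the contact point $(x,y)$ of $(a,b)\in N$, the tangent affine function of $F$ at $(a,b)$ is constant along $a'\mapsto(a',y-a'\cdot x)$. Hence $G_0(x,y)=F(a,b)$, and so $G_0=g$ on $Z$.

If $(x,y)\notin Z$, the first-order condition shows that a minimizer $(a,y-a\cdot x)$ for $G_0$ lies outside $\operatorname{int}N$. It is then a local minimizer for $G_1$, and a global one by convexity. Thus $G_1=G_0$ off $Z$.

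Put $\tilde g:=g+G_1-G_0$. Then $\mathbf 1_{\tilde g\ge s}-\mathbf 1_{g\ge s}=\mathbf 1_{G_1\ge s}-\mathbf 1_{G_0\ge s}$ everywhere. Lemma 2.1(i) and Eq. (A.3) give $M(\tilde g)=M(g)+\phi$.

For positivity, consider a minimizer for $G_1$ at a point of $Z$. If it lies outside $N$, then $G_1\ge G_0>0$ at that point. If it lies in $N$, decreasing $b$ until we reach $\partial N$ shows that $G_1\ge\min_NF>0$. ∎

### A.4 Proof of Lemma 3.2

For each $H\in S$, choose a segment in $U$ that starts in $\operatorname{int}H$ and ends outside $H$. Finitely many segments serve all of $S$, and they still do after small motions. For $d\ge3$, generic translations make them disjoint.

For $d=2$, fix a circle about the origin with radius in $(R',R)$. Its counterclockwise tangent rays are disjoint, they fill its exterior, and none lies on a line $\partial H$ with $H\in S$. Choose the segments on these rays, and rotate them slightly onto distinct rays.

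Give each segment affine coordinates in which it is $\{0\}\times[0,1]$, so that the boxes $[-2,2]^k\times[0,1]$ are disjoint subsets of $U$. By a fixed partition of unity, it suffices to treat one box and functions supported in
$$\{|a|\le\Lambda,\ 2\eta\le b\le1-2\eta\},\qquad\Lambda\ge1,\ \eta>0.$$
After an affine change of the model, we may assume that $W\supset\{|a|\le1,\ |b|\le2\}$ and $Q\subset[-L,L]^d$ for an integer $L\ge1$. Put $\sigma:=(30L^2\Lambda)^{-1}$. Choose a cutoff $\theta\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$.

The indices are the pairs $\alpha=(\xi,m)$ with
$$\xi\in r\mathbb Z^k,\quad|\xi|\le\eta/\Lambda,\qquad m\in\mathbb Z,\quad\eta/2\le rm\le1-\eta/2.$$
The number $n_r$ of points $\xi$ is comparable to $r^{-k}$. Let $\bar m\in\{0,\dots,3L-1\}$ be the residue of $m$ modulo $3L$, and set
$$T_\alpha(x,y):=\big(\xi+\sigma r(x+3L\bar m\,\mathbf e_1),\ r(y+m)\big),\qquad\theta_\alpha:=\frac1{n_r}\,\theta\Big(\frac{b+a\cdot\xi}r-m\Big).$$

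The horizontal displacement from $\xi$ is at most $r/3$ in each coordinate, so different $\xi$ give disjoint sets $T_\alpha Q$. For equal $\xi$, different residues are separated horizontally and equal residues vertically. This proves (i). Part (ii) follows from $b+a\cdot\xi\in[\eta,1-\eta]$.

Finally, $T_\alpha H_{a',b'}=H_{a,b}$, where
$$a'=\sigma a,\qquad b'=\frac{b+a\cdot\xi}r-m+3L\sigma\bar m\,a_1.$$
On the support of $\theta_\alpha\Phi$, we have $|a'|\le1$ and $|b'|\le2$. In the variables $(a',b')$, both $(a,b)$ and the argument of $\theta$ are affine functions with uniformly bounded linear parts. Since $r^{1-d}/n_r$ is bounded, (iii) follows. ∎

### A.5 Proof of Lemma 3.3

**Round bumps.** Choose a nonincreasing semialgebraic $C^2$ function $\varrho$ that equals $1$ on $(-\infty,\frac18]$, equals $(1-s)^2$ on $[\frac14,\frac34]$, and vanishes on $[1,\infty)$. The **round bump** $v_0(z):=\varrho(|z|)$ has the $C^2$ transform $M(v_0)=\varrho(-t)$. Near $(a,b)=(0,-\frac12)$, this equals
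$$\big(1+b/\sqrt{1+|a|^2}\big)^2,$$
whose Hessian at that point is $\operatorname{diag}(\frac12,\dots,\frac12,2)$. By Lemma 3.1, $(nv_0)$ is a positive receiver over a neighborhood of $H_{0,-1/2}$. This holds for all $d\ge2$.

**Corrugated images.** On the real line, let $P_0(x)$ equal $nx^2/2$ for $|x|\le1/n$ and $|x|-1/(2n)$ otherwise. For $0\le j\le2n$, put $c_j:=j/n$ and
$$P_j(x):=\begin{cases}P_0(x-c_j),&j\text{ even},\\ \max(P_{j-1},P_{j+1})(x)=|x-c_j|+\frac1{2n},&j\text{ odd}.\end{cases}$$
Let $\gamma_n:=\min_{j\text{ even}}P_j$. For fixed $x$, the sequence $P_0(x),P_2(x),\dots$ is first nonincreasing and then nondecreasing. The maxima of consecutive terms therefore list every term except one minimum. So, for every function $\varphi$,
$$\varphi(\gamma_n(x))=\sum_j(-1)^j\varphi(P_j(x)). \tag{A.4}$$
The convex conjugate $P_j^*$ is finite exactly on $[-1,1]$. There it equals $c_j\alpha+\alpha^2/(2n)$ for even $j$, and $c_j\alpha-1/(2n)$ for odd $j$. Both $|P_j^*|$ and $|(P_j^*)'|$ are at most $3$.

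Choose a nonincreasing semialgebraic $\rho\in C^{k+2}(\mathbb R)$ that is constant on $(-\infty,6k]$, equals $(16k-s)^2$ on $[7k,15k]$, and vanishes on $[17k,\infty)$. Define
$$g_n:=\rho\Big(|y|+\sum_{i=1}^k\gamma_n(x_i)\Big),\qquad q_{\mathbf j}:=\rho\Big(|y|+\sum_{i=1}^kP_{j_i}(x_i)\Big).$$
The $g_n$ are Lipschitz and supported in a fixed compact set. Applying Eq. (A.4) to indicators, one coordinate at a time, gives
$$M(g_n)=\sum_{\mathbf j}(-1)^{j_1+\dots+j_k}M(q_{\mathbf j}).$$

Rescale $(\nu,t)$ so that $|\nu|_\infty=1$. By Lagrange duality,
$$\min_{z\cdot\nu\le t}\Big(|y|+\sum_iP_{j_i}(x_i)\Big)=\max_{0\le\lambda\le1}\Big(-\lambda t-\sum_iP^*_{j_i}(-\lambda\nu_i)\Big).$$
If $-t\ge3k$, the maximum is attained at $\lambda=1$. Otherwise, every value of the bracket on the right is at most $6k$, where $\rho$ is constant. In both cases,
$$M(q_{\mathbf j})(\nu,t)=\rho\Big(-t-\sum_iP^*_{j_i}(-\nu_i)\Big). \tag{A.5}$$
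Hence $M(g_n)=(D_{-\nu_1}\cdots D_{-\nu_k}\rho)(-t)$, where
$$D_\alpha\varphi(\tau):=\sum_j(-1)^j\varphi(\tau-P_j^*(\alpha)).$$

Pair the terms $2l$ and $2l+1$. With $\delta:=P_{2l}^*(\alpha)-P_{2l+1}^*(\alpha)=(1-\alpha)^2/(2n)$, we get
$$D_\alpha\varphi(\tau)=\varphi(\tau-P_{2n}^*(\alpha))-\delta\sum_{l=0}^{n-1}\int_0^1\varphi'(\tau-P_{2l}^*(\alpha)+s\delta)\,ds.$$
Each $D_\alpha$ thus costs one derivative, uniformly in $n$ and jointly in all the variables. So $M(g_n)$ is a function with uniformly bounded $C^2$ norm, composed with the fixed DC map $(\nu,t)\mapsto(\nu,t)/|\nu|_\infty$. The family $\{M(g_n)\}$ is therefore bounded, and $e(g_n)=\rho(0)$.

Now let $N:=\{|a|\le\frac12,\ |b+11k|\le k\}$, and let $\mathbf j$ have only even entries. Put $c_{\mathbf j}:=(c_{j_1},\dots,c_{j_k})$. Near $N$, Eq. (A.5) reads
$$M(q_{\mathbf j})=\lambda^2,\qquad\lambda:=16k+b+a\cdot c_{\mathbf j}+\frac{|a|^2}{2n},$$
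and $\lambda\ge3k$ on $N$. The contact points have $x=c_{\mathbf j}+a/n$. The Hessian is
$$2(db+x\cdot da)^2+\frac{2\lambda}n|da|^2\ \ge\ \frac cn\,(|da|^2+db^2),$$
where $c>0$ depends only on $d$.

On the contact set, $|x_i-c_{j_i}|\le1/(2n)$ for all $i$. These $(n+1)^k$ contact sets are therefore disjoint, and $g_n=q_{\mathbf j}$ on the one indexed by $\mathbf j$.

Split a semiconvex $\phi$ supported in $\operatorname{int}N$ into $(n+1)^k$ equal parts. Since $k\ge2$, Lemma 3.1 applies to each part once $n$ is large, uniformly over a bounded family. Thus $(g_n)$ is a positive receiver over every compact subset of $\operatorname{int}N$.

**Both signs.** Let $(g_n)$ now be either of these two positive receivers, over a neighborhood of a half-space $H_0$. Form $g_n'$ by translating $g_n$ parallel to $\partial H_0$, by a fixed vector long enough to separate the supports. If $d$ is odd, also reflect it in $\partial H_0$.

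Write a DC function supported near $H_0$ as $\phi-\psi$ with semiconvex parts. For large $n$, the image $g_n$ absorbs $\phi$, and we treat $\psi$ as follows.

- If $d$ is even, $g_n'$ positively absorbs $\psi$. So $-g_n'$ absorbs $-J\psi\equiv-\psi$.
- If $d$ is odd, $J\psi(\nu,t)=\psi(-\nu,-t)$ is semiconvex and $g_n'$ positively absorbs it. So $-g_n'$ absorbs $-\psi$.

Hence $(g_n-g_n')$ is a receiver over a compact neighborhood $W$ of $H_0$. Apply Lemma 3.2 with one fixed $r$, and take $\sum_\alpha(g_n-g_n')\circ T_\alpha^{-1}$. The round bumps give (i), and the corrugated images give (ii). ∎

### A.6 Proof of Lemma 3.4

We first build one needle. Fix $Y>1$ and put $y_0:=(1+Y)/2$.

**A cross-section with negative Euler integral.** As $k\ge2$, the space $\mathbb R^k$ contains a square with one diagonal. This graph has $\chi=-1$; let $E_i$ be its edges. Put
$$\omega_i(\xi):=1-L\operatorname{dist}_1(\xi,E_i)+\lambda\cdot\xi,\qquad\omega_I:=\min_{i\in I}\omega_i,$$
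with $L$ large and $\lambda$ small and generic. Each $\omega_I$ is concave and PL, with a unique maximizer $\xi_I$. Its maximum $\mu_I$ is close to $1$ if the edges in $I$ have a common point, and is negative otherwise. Hence $\sum_{\mu_I>0}\epsilon_I\mu_I^2<0$.

Place $2k$ small homothetic copies of this configuration at the points $\pm\mathbf e_1,\dots,\pm\mathbf e_k$, symmetrically under $\xi\mapsto-\xi$. From now on, $(\omega_i)$ denotes the combined family. The sets $\{\omega_i>0\}$ lie in $\{\frac12<|\xi|<2\}$, and those of different copies are disjoint. The function
$$\Theta(a):=-\sum_{\mu_I>0}\frac{\epsilon_I\mu_I^2}{(1-a\cdot\xi_I)^2}$$
is even. As the copies shrink, it converges smoothly near $0$ to a positive multiple of $\sum_i[(1-a_i)^{-2}+(1+a_i)^{-2}]$. We may therefore assume that
$$\Theta(0)>0,\qquad\nabla\Theta(0)=0,\qquad\nabla^2\Theta(0)>0.$$

**The negative part of the needle.** Define $G_I:=\min\{y\,\omega_I(x/y),\ \Lambda(Y-y)\}_+$ for $y>0$, and $G_I:=0$ for $y\le0$. Take $\Lambda$ so large that the second entry is inactive for $y\le y_0$. Each $G_I$ has convex superlevel sets and attains its maximum in $\{y\ge y_0\}$. Let $G:=\max_iG_{\{i\}}$, a PL image.

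For small $\delta$, $|a|\le\delta$ and $b\le1$, the half-space $H_{a,b}$ meets the cone $\{|x|\le2y\}$ only where $y\le y_0$. Write $x=y\xi$. If $\mu_I>0$, then
$$\max_{H_{a,b}}G_I=b_+\max_{|\xi|\le2}\frac{\omega_I(\xi)}{1-a\cdot\xi}=\frac{b_+\,\mu_I}{1-a\cdot\xi_I}.$$
The last equality holds for small $\delta$ because $\omega_I(\xi)\le\mu_I-c|\xi-\xi_I|$ for some $c>0$. By Lemma 2.1(ii),
$$M(G^2)(H_{a,b})=-b_+^2\,\Theta(a).$$

**The positive part.** Put $\eta:=y_0\sqrt{\Theta(0)/\Theta}$. For small $\delta$, it is concave and greater than $1$ on $\{|a|\le\delta\}$. Define
$$K_0:=\{|x|\le y/2,\ y\le Y\},\qquad K_1:=\operatorname{conv}\{(-\nabla\eta(a),\ \eta(a)-a\cdot\nabla\eta(a)):|a|\le\delta\}.$$
For small $\delta$, the set $K_1$ is close to the point $(0,y_0)$, so it lies in $\operatorname{int}K_0\cap\{y>1\}$. For $|a|\le\delta$, the minimum of $y-a\cdot x$ is $0$ on $K_0$. By concavity, it is $\eta(a)$ on $K_1$.

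By Eq. (A.2), the image $q:=y_0^2\,\Theta(0)\,q_{K_0,K_1}^2$ satisfies
$$M(q)(H_{a,b})=b_+^2\,\Theta(a)\qquad\text{for }|a|\le\delta,\ b\le\eta(a).$$
The Hessian of $b^2\Theta(a)$ is positive definite for $b>0$ when $\Theta\,\nabla^2\Theta>2\,\nabla\Theta\,\nabla\Theta^{\mathsf T}$. This holds for small $\delta$.

Since $Gq=0$, the needle $p_0:=G^2+q$ has $M(p_0)=M(G^2)+M(q)$, which is DC by Appendix A.2. It has three further properties.

- (a) $M(p_0)(H_{a,b})=0$ for $|a|\le\delta$ and $b\le1$.
- (b) $M(p_0)(H)=e(p_0)$ if $H\supset\operatorname{supp}p_0\cap\{y\ge1\}$, because $q$ and all the $G_I$ attain their maxima there.
- (c) $(np_0)$ is a positive receiver over each compact subset of $\{|a|<\delta,\ 0<b<1\}$, by Lemma 3.1 applied to $q$.

**Placement.** Let $s$ be the affine function with $s(0)=\ell\sqrt d+1$ and $s(1)=\frac14$, and choose $Y$ so that $s(Y)=\frac18$. For each of the $2d$ signed basis vectors $w$, identify $\mathbb R^k$ with $w^\perp$ and place a needle by the map $(x,y)\mapsto s(y)w+\sigma x$. For small $\sigma$, the needles are disjoint and lie in the given neighborhood of $\Sigma$. Let $p$ be their sum.

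If $t\ge\frac12$, property (b) applies to every needle. If $t\le-\frac12$ and $H$ meets the needle along $w$, then $\kappa:=-\nu\cdot w\ge1/(3s(0))$ for small $\sigma$. In the coordinates of that needle, $H=H_{a,b}$ with $|a|=O(\sigma)$ and $s(b)=|t|/\kappa\ge\frac12$. Thus $b<1$, and (a) applies. This proves (i).

If $-\ell\le t\le-\frac12$, some $w$ has $\kappa\ge1/\sqrt d$. For this needle, $|a|=O(\sigma)$ and $0<b<1$. Property (c) and a partition of unity prove (ii). ∎

### A.7 Proof of Theorem 3.1 and Corollary 3.1

Fix a cutoff $\zeta$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. For a transform $\Psi=M(g)$, put
$$\Psi^{\rm out}:=\zeta(-t)\Psi+\zeta(t)(\Psi-e(\Psi)),\qquad\Psi^{\rm in}:=\Psi-\Psi^{\rm out}.$$
If $g$ is supported in $B_\ell$, then $\Psi^{\rm out}$ is supported in $\{\frac12\le|t|\le\ell\}$. The function $\Psi^{\rm in}$ vanishes for $t\le-1$ and equals $e(\Psi)$ for $t\ge1$.

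**Step 1: signed images.** We prove the following statement.

> $(*)$ For every bounded DC family $\mathcal B$ supported in $\mathcal H_1$, there are uniformly Lipschitz images $g_\Phi$, $\Phi\in\mathcal B$, supported in a ball that depends only on $d$, with $M(g_\Phi)\equiv\Phi$.

Take two orthonormal bases with no common axis. Let $U_1$ and $U_2$ be the shells $\{1<|z|<2\}$ and $\{2<|z|<3\}$ with these axes removed. The pairs $(\mathcal H_1,U_1)$ and $(\mathcal H_2,U_2)$ are admissible. We make four choices, in order, with disjoint supports.

1. Let $(w_n)$ be the receiver over $\mathcal H_1$ in $U_1$ given by Lemma 3.3(ii).
2. The functions $-M(w_n)^{\rm out}$ form a bounded family supported in $\mathcal H_2$. By Lemma 3.3(i), a single image $v$ in $U_2$, with $M(v)$ of class $C^2$, absorbs all of them. Thus there are images $\tilde v_n$ with $M(\tilde v_n)\equiv M(v)-M(w_n)^{\rm out}$.
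3. Write $M(v)^{\rm out}=\Psi_-+\Psi_+$, with supports in $\{t<0\}$ and $\{t>0\}$. Both $-\Psi_-$ and $J\Psi_+$ are $C^2$, hence semiconvex, and are supported in $\{-3\le t\le-\frac12\}$. Apply Lemma 3.4 with $\ell=3$ to the two bases, and take large multiples $p$ and $p'$ of the resulting images. We obtain $\tilde p$ and $\tilde p'$ with
$$M(\tilde p)=M(p)-\Psi_-,\qquad M(-\tilde p')=M(-p')-\Psi_+.$$
4. By Lemma 2.2(ii), choose a PL image $h$ in $B_{1/10}$ with $e(h)=-e(w_n)-e(v)-e(p)-e(-p')$.

None of $v$, $p$, $p'$ and $h$ depends on $n$. Therefore the functions
$$\Psi_n:=M(w_n)^{\rm in}+M(v)^{\rm in}+M(p)+M(-p')+M(h)$$
form a bounded DC family, and they are supported in $\mathcal H_1$.

Now fix $n$ so large that $w_n$ absorbs $\{\Phi-\Psi_m:\Phi\in\mathcal B,\ m\ge1\}$. In particular, there are uniformly Lipschitz images $\tilde w_\Phi$ with $M(\tilde w_\Phi)\equiv M(w_n)+\Phi-\Psi_n$. Adding the five transforms gives
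$$M(\tilde w_\Phi+\tilde v_n+\tilde p-\tilde p'+h)\equiv\Phi,$$
which proves $(*)$.

**Step 2: faint images.** Let $(S,U)$ be admissible, and let $\mathcal B$ be a bounded DC family supported in $S$. Apply Lemma 3.2 with $W=\mathcal H_1$ and with $Q$ the closed ball of $(*)$. By $(*)$, there are images $g_\alpha$ with
$$M(g_\alpha)\equiv r^{1-d}(\theta_\alpha\Phi)\circ T_\alpha,$$
whose Lipschitz constants and heights are bounded uniformly in $r$, $\alpha$ and $\Phi\in\mathcal B$. The image
$$u:=r^{d-1}\sum_\alpha g_\alpha\circ T_\alpha^{-1}$$
is supported in $U$ and satisfies
$$M(u)\equiv\Phi,\qquad\|u\|_\infty=O(r^{d-1}),\qquad\operatorname{Lip}(u)=O(r^{d-2}).$$
Both bounds tend to zero with $r$, since $d\ge3$. If the images in $(*)$ are nonnegative, so is $u$.

**Step 3: nonnegative images.** We show that $(*)$ holds with $g_\Phi\ge0$. Choose small generic vectors $z_1,\dots,z_d$, so that the lines $z_i+\mathbb R\mathbf e_i$ are disjoint. On the $i$-th line, center a thin affine copy of the round bump at $z_i$. Stretch it so that its plateau, where it equals $1$, has half-length $2\sqrt d$ along the line.

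Let $v$ be the sum of these disjointly supported bumps, and let $U:=\operatorname{int}\{v=1\}$. Every unit vector has a coordinate of size at least $1/\sqrt d$, so $(\mathcal H_1,U)$ is admissible. The function $M(v)$ is $C^2$. It is constant for $t\ge\frac12$, because those half-spaces contain every $z_i$. Hence $M(v)^{\rm out}$ is supported in $\{-\ell\le t\le-\frac12\}$, where $\ell$ depends only on $d$.

Fix a basis that shares no axis with $(\mathbf e_i)$. If the $z_i$ are small and the bumps are thin, its set $\Sigma$ avoids $\operatorname{supp}v$. Lemma 3.4 then gives images $p,\tilde p\ge0$, supported away from $\operatorname{supp}v$, with $M(\tilde p)=M(p)-M(v)^{\rm out}$. In a free part of $B_{1/10}$, choose a PL image $h\ge0$ with $e(h)=-e(v)-e(p)$.

The image $g_0:=v+\tilde p+h$ is nonnegative and equals $1$ on $U$. Its transform $M(v)^{\rm in}+M(p)+M(h)$ is DC and supported in $\mathcal H_1$. For $\Phi\in\mathcal B$, Step 2 gives uniformly Lipschitz images $u_\Phi$ supported in $U$, with $|u_\Phi|\le1$ and $M(u_\Phi)\equiv\Phi-M(g_0)$. Then $g_0+u_\Phi\ge0$, and $M(g_0+u_\Phi)\equiv\Phi$ by Lemma 2.1(i).

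**Step 4: conclusion.** Given $\Phi\in\mathcal X_R$, choose $R'\in(R_0,R)$ as in the definition of $\mathcal X_R$. Lemma 2.2(ii) gives a PL image $h\ge0$ in $\{R_0<|z|<R'\}$, with height and Lipschitz constant at most $\varepsilon$, such that $e(h)=e(\Phi)$. Then $\Phi-M(h)$ is DC and supported in $\mathcal H_{R'}$.

Apply Step 2 to this function, with $U=\{R'<|z|<R\}$ and the nonnegative images of Step 3, and add $h$. The supports are disjoint, so the bounds persist. This proves Theorem 3.1.

For Corollary 3.1(i), apply the theorem to $\Phi-M(f)$ and use Lemma 2.1(i) and (iii). For (ii), approximate the given function uniformly by a PL image with values in $[0,1]$ and support in $B_R$, and apply (i). ∎

### A.8 Proof of Theorem 4.1

Take coordinates with $z\cdot\nu=x$. By continuity, $g=0$ for $x\le t_0$, which proves the first assertion.

By cell decomposition and the monotonicity theorem (van den Dries, 1998, Chapter 3), there are $\delta>0$ and definable functions $\xi_0<\dots<\xi_m$ on $(t_0,t_0+\delta)$ with the following properties.

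- The function $g(x,\cdot)$ vanishes outside $(\xi_0(x),\xi_m(x))$.
- It is weakly monotone on each $[\xi_{j-1}(x),\xi_j(x)]$.
- The functions $c_j(x):=g(x,\xi_j(x))$ are continuous and weakly monotone.

Each $c_j$ is nonnegative and tends to $0$ as $x\downarrow t_0$, so it is nondecreasing. For $s>0$,
$$\chi\{y:g(x,y)>s\}=\sum_{j=0}^m\mathbf 1\{c_j(x)>s\}-\sum_{j=1}^m\mathbf 1\{\max(c_{j-1},c_j)(x)>s\}.$$
Fix $t\in(t_0,t_0+\delta)$. On $(t_0,t]$, each term on the right is the indicator of the empty set or of a half-open interval, and both have $\chi=0$. The Fubini theorem for constructible functions gives $\chi(H\cap\{g>s\})=0$.

Hence the ceiling integral $U_H$ vanishes, and Eq. (A.1) gives $L_H=L_{\partial H}$. On a line, the floor integral is half the total variation (Baryshnikov and Ghrist, 2010, Corollary 1). Thus $\operatorname{ERT}(g)(H)=\frac14\operatorname{TV}(g|_{\partial H})$.

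The definable set $\{x:g(x,\cdot)\not\equiv0\}$ has infimum $t_0$ and does not contain $t_0$. It therefore contains an interval with left endpoint $t_0$, which gives positivity. ∎

### A.9 Proof of Theorem 4.2

Fix $R_0<R_1<R'<R$. By Lemma 2.2(ii), choose PL images $h_i$ in $\{R_0<|z|<R_1\}$ with $0\le h_i\le\varepsilon$ and $e(h_i)=-e(f_i)$. Write $M(f_i+h_i)=\phi_i-\psi_i$, with semiconvex parts supported in $\mathcal H_{R'}$. Put
$$\Phi_i:=\psi_i+\sum_{j\ne i}\phi_j,$$
which is semiconvex.

Apply Lemma 3.2 with $S=\mathcal H_{R'}$, $U=\{R'<|z|<R\}$ and $Q=\overline{B_1}$. For $W$, take a neighborhood over which the round bumps $(nv_0)$ of Appendix A.5 form a positive receiver. One fixed multiple $nv_0$ positively absorbs all the functions $r^{1-d}(\theta_\alpha\Phi_i)\circ T_\alpha$.

Transport the modified bumps by $T_\alpha$, multiply them by $r^{d-1}$, and sum over $\alpha$. We obtain Lipschitz images $v_i\ge0$ in $U$, of height $O(r^{d-1})$, with
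$$M(v_i)=\Psi+\Phi_i,\qquad\Psi:=r^{d-1}\sum_\alpha M(nv_0\circ T_\alpha^{-1}).$$
For small $r$, the frames $u_i:=h_i+v_i$ satisfy $0\le u_i\le\varepsilon$, and
$$M(f_i+u_i)=\Psi+\sum_j\phi_j$$
is independent of $i$. By Lemma 2.1(iii), so are the ceiling transform and the ERT. ∎
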